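# Generalized Functional ANOVA Beyond Bounded Densities: Explicit Riesz Bases for Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized functional ANOVA splits a function of dependent inputs into hierarchically orthogonal components. Ferrere, Bousquet, Gamboa and Loubes recently gave an explicit Riesz basis of each component space when the inputs lie in a cube and their density is bounded above and away from zero. We solve the same problem for every density that is within a bounded factor of a log-concave function. The support may be unbounded or non-rectangular, and the dependence may be arbitrarily strong. Each basis function is a checkerboard of signs on a box, divided by a marginal density, and the sides of the box are set by conditional Mills ratios. The Riesz constants of a block depend only on the interaction order and on the bounded factor, and the coefficients of a component are given by a finite formula. The blocks together form a Riesz basis of $L^2$ exactly when every square-integrable function has a decomposition. We prove that this is so for Gaussian, Student and Clayton copulas, for Gaussian kernel mixtures, and for uniform laws on ellipsoids and on the simplex. We also show that the earlier Legendre family, however it is rescaled, is a Riesz basis only when the density is bounded above and away from zero.

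## 1 Introduction

**Notations.** We write $[d]=\{1,\dots,d\}$ and $e_i$ for the $i$-th coordinate vector. The random vector $\mathbf X\in\mathbb R^d$ has law $P_{\mathbf X}$ and Lebesgue density $p$. For $S\subseteq[d]$, $p_S$ is the density of $\mathbf X_S=(X_i)_{i\in S}$, and $L^2_S\subseteq L^2(P_{\mathbf X})$ is the subspace of functions of $\mathbf X_S$. The norm $\|\cdot\|$ of a function is that of $L^2(P_{\mathbf X})$. A *power of two* is a number $2^j$ with $j\in\mathbb Z$.

A functional ANOVA writes $f\in L^2(P_{\mathbf X})$ as a constant, plus main effects, plus interactions:
$$f(\mathbf X)=\sum_{S\subseteq[d]}f_S(\mathbf X_S).\tag{1}$$
For independent inputs, the terms are orthogonal and are computed from conditional expectations (Hoeffding, 1948). For dependent inputs, one asks only that $f_S$ be orthogonal to the functions of every strict subset of its variables (Stone, 1994; Hooker, 2007). Chastaing et al. (2012) and Il Idrissi et al. (2025) give conditions under which this decomposition exists.

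To compute with the components, one also needs stable coordinates on the spaces that contain them. Rahman (2014) expands the components in polynomials adapted to the input law, such as multivariate Hermite polynomials. Polynomials of equal degree are then in general not orthogonal, and we know of no Riesz bounds for these families. For categorical inputs, Ferrere et al. (2026a) divide sign functions by marginal probabilities. For continuous inputs, Ferrere et al. (2026b) divide Legendre polynomials by marginal densities and obtain a Riesz basis. This is the closest work to ours. Ferrere et al. (2026c) add dimension-free Riesz bounds and minimax rates for main effects.

The last two papers assume that $p$ is bounded above and away from zero on a cube. This forces the copula density to be bounded above and away from zero as well. No transformation of the individual features can therefore bring a correlated Gaussian vector, or a law whose support is not a product, within their scope. Ferrere et al. (2026b, Appendix D.8) examine a Gaussian copula numerically and note that it violates their assumption.

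We replace the uniform law on the cube by an arbitrary log-concave reference. We keep the inverse marginal-density weighting of Ferrere et al., but we let the numerators adapt to the local geometry of the density.

The numerators are mixed derivatives of hat functions, as in the tensorized Faber–Schauder system (Triebel, 2010), with widths that depend on all coordinates of their centre. We localize by means of a slowly varying metric (Hörmander, 1983, §1.4). The main estimate is a Hardy inequality for the mixed derivative, with one constant for all log-concave weights in a given dimension. Coordinatewise Hardy inequalities and a variable mesh are also combined, for Freud weights, in arXiv:2612.30306.

**Contribution.**

1. Definition 3.1 gives a closed-form family of functions. Theorem 3.2 shows that each of its blocks is a Riesz basis of the corresponding ANOVA space. For log-concave inputs, the constants depend on the interaction order alone.
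2. Theorem 3.4 extends the representation theorem of Ferrere et al. (2026b) to all bounded reweightings of log-concave laws. It applies to every function that has a decomposition. For several standard models, we prove that this means every function in $L^2(P_{\mathbf X})$.
3. Proposition 3.6 shows that the Legendre family cannot be used beyond its original assumption.
4. Proposition 4.1 gives a finite formula for the coefficients of a component.

## 2 Preliminaries

### 2.1 Generalized Functional ANOVA

The ANOVA space of $S\subseteq[d]$ is
$$\mathcal H_S=\{g\in L^2_S:\ g\perp L^2_T\text{ for all }T\subsetneq S\}.$$
A *generalized functional ANOVA* of $f$, or simply a *decomposition*, is an identity (1) with $f_S\in\mathcal H_S$ for all $S$.

Orthogonality to $L^2_{S\setminus\{i\}}$ means that $\mathbb E[g\mid\mathbf X_{S\setminus\{i\}}]=0$. Hence, as observed by Hooker (2007), a function $g\in L^2_S$ lies in $\mathcal H_S$ if and only if
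$$\int_{\mathbb R}g\,p_S\,dx_i=0\quad\text{a.e., for every }i\in S.\tag{2}$$

A countable family $(\xi_t)$ is a *Riesz basis* of a Hilbert space if $\theta\mapsto\sum_t\theta_t\xi_t$ is an isomorphism from $\ell^2$ onto that space. Let $\phi_m$ be the normalized Legendre polynomial of degree $m$.

**Theorem 2.1 (Ferrere et al., 2026b).** *Let $\mathbf X\in[-1,1]^d$, with $0<c_1\le p\le c_2$ on this cube. The functions $p_S^{-1}\prod_{i\in S}\phi_{m_i}(x_i)$, with $S\subseteq[d]$ and all $m_i\ge1$, form a Riesz basis of $L^2(P_{\mathbf X})$. Those indexed by $S$ have closed span $\mathcal H_S$.*

### 2.2 Log-Concave Inputs

**Assumption 2.2.** There are an integrable log-concave function $q:\mathbb R^d\to[0,\infty)$ and a number $\kappa\ge1$ such that $q\le p\le\kappa q$.

After changing $p$ and $q$ on a null set, we may assume that $p$ is Borel, that $\Omega=\{q>0\}$ is open, and that the inequalities hold everywhere. Marginals are defined pointwise by integration. Then $q_S\le p_S\le\kappa q_S$, the function $q_S$ is log-concave, and $\{q_S>0\}$ is the projection $\Omega_S$ of $\Omega$.

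The setting of Theorem 2.1 is the case $q=c_1\mathbf 1_{(-1,1)^d}$ and $\kappa=c_2/c_1$.

**Remark 2.3 (Copulas).** Applying an almost surely invertible measurable map to each $X_i$ leaves $L^2_S$ and $\mathcal H_S$ unchanged as spaces of random variables. It is therefore enough that Assumption 2.2 hold after such a change of coordinates. In particular, a result for one law applies to every law with the same copula and continuous marginal distribution functions.

## 3 Theoretical Characterization

We first construct a basis of each space $\mathcal H_S$, and then assemble the blocks. All proofs are in Appendix B.

### 3.1 The Checkerboard Riesz Basis

For $i\in S$ and $x\in\Omega_S$, define the two-sided conditional Mills ratio
$$\delta_{S,i}(x)=\frac1{p_S(x)}\,\min_{\pm}\int_0^\infty p_S(x\pm re_i)\,dr .$$
For the uniform law on a convex body and $S=[d]$, it is the distance to the boundary along the $i$-th axis. For a Gaussian law, it equals $\sigma R(|x_i-m|/\sigma)$. Here $m$ and $\sigma^2$ are the conditional mean and variance of $X_i$ given $\mathbf X_{S\setminus\{i\}}$, and $R(z)=e^{z^2/2}\int_z^\infty e^{-r^2/2}dr$.

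For a dyadic rational $\tau\ne0$, let $\nu(\tau)$ be the largest power of two of which $\tau$ is an integer multiple. Set $\nu(0)=\infty$. Let $\mathcal D_S$ be the set of points of $\Omega_S$ with dyadic rational coordinates.

**Definition 3.1.** Let $S\neq\emptyset$ and $\varepsilon=1/(50\kappa|S|)$. For $t\in\mathcal D_S$ and $i\in S$, let $\rho_i(t)$ be the largest power of two not exceeding $\varepsilon\,\delta_{S,i}(t)$. Set
$$h_i(t)=\min\{\nu(t_i),\rho_i(t)\},\qquad B_t=\prod_{i\in S}\big(t_i-h_i(t),\,t_i+h_i(t)\big),$$
$$\chi_{t,i}(x_i)=\operatorname{sign}(t_i-x_i)\,\mathbf 1\{|x_i-t_i|<h_i(t)\},$$
and
$$\xi_S^{(t)}(x)=\sqrt{\frac{p_S(t)}{|B_t|}}\;\frac{\prod_{i\in S}\chi_{t,i}(x_i)}{p_S(x_S)}.\tag{3}$$
The block of $S=\emptyset$ consists of the constant $1$. The whole family is denoted by $\Xi$.

We call $\chi_t=\prod_i\chi_{t,i}$ the *checkerboard* of the box $B_t$. The construction uses $p_S$ and $\kappa$, but it does not require knowing $q$.

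**Theorem 3.2 (Riesz Basis).** *Under Assumption 2.2, $(\xi_S^{(t)})_{t\in\mathcal D_S}$ is a Riesz basis of $\mathcal H_S$ for every $S$. There is a constant $C$, depending only on $|S|$ and $\kappa$, such that*
$$C^{-1}\sum_t\theta_t^2\le\Big\|\sum_t\theta_t\,\xi_S^{(t)}\Big\|^2\le C\sum_t\theta_t^2\qquad\text{for all }\theta\in\ell^2(\mathcal D_S).\tag{4}$$

For example, one universal constant serves for all pair interactions of all log-concave laws in all dimensions. It does not deteriorate as a correlation tends to $1$.

### 3.2 The Representation Theorem

The next lemma lets us pass from the blocks to the whole space.

**Lemma 3.3.** *Under Assumption 2.2, the sum $\sum_S\mathcal H_S$ is direct and dense in $L^2(P_{\mathbf X})$.*

> **Theorem 3.4 (Main Theorem).** *Let Assumption 2.2 hold.*
>
> *(i) A function $f\in L^2(P_{\mathbf X})$ has a generalized functional ANOVA if and only if $f=\sum_{S}\sum_t\theta_S^{(t)}\xi_S^{(t)}$ for some $\theta\in\ell^2$. The decomposition and the sequence $\theta$ are then unique, and*
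> $$f_S=\sum_{t\in\mathcal D_S}\theta_S^{(t)}\,\xi_S^{(t)}\qquad\text{for all }S\subseteq[d],$$
> *with the stability bounds (4).*
>
> *(ii) The family $\Xi$ is a Riesz basis of $L^2(P_{\mathbf X})$ if and only if every $f\in L^2(P_{\mathbf X})$ has a generalized functional ANOVA.*
>
> *(iii) Assumption 2.2 and both properties in (ii) hold for the following laws, and for their reweightings by any function bounded above and away from zero:*
>
> - *(a) the uniform law on a cube, on an ellipsoid, or on the simplex $\{x_i>0,\ \sum_i x_i<1\}$;*
> - *(b) any density $e^{-V}$ with $V\in C^2(\mathbb R^d)$ and $\alpha I\preceq\nabla^2V\preceq\beta I$ for some $0<\alpha\le\beta$, in particular any nondegenerate Gaussian law;*
> - *(c) any mixture $\mathcal N(0,\Sigma)*\mu$ with $\Sigma\succ0$ and $\mu$ compactly supported, in particular any Gaussian kernel density estimate;*
> - *(d) any Clayton copula with positive parameter and any nondegenerate multivariate Student law, after the coordinatewise changes given in Appendix B.3.*

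The cube in (a), with its reweightings, is the whole class covered by Theorem 2.1.

**Remark 3.5.** The condition in (ii) cannot be dropped. For the uniform law on the convex set $\{0<x_1<1,\ 0<x_2-x_1<x_3<1\}$, some square-integrable functions have no decomposition (Appendix B.4). Part (i) still represents every function that has one.

### 3.3 The Bounded Setting

One might hope to extend Theorem 2.1 by renormalizing the Legendre family. This already fails for the top block.

**Proposition 3.6.** *Let $p$ be an almost everywhere positive density on $[-1,1]^d$. Suppose that, for some nonzero scalars $c_{\boldsymbol m}$, the functions $c_{\boldsymbol m}\,p^{-1}\prod_{i=1}^d\phi_{m_i}(x_i)$ with all $m_i\ge1$ form a Riesz basis of $\mathcal H_{[d]}$. Then $p$ is essentially bounded above and away from zero.*

## 4 Computing the Coefficients

The blocks are not orthogonal systems, but their dual bases are explicit. Fix $S\neq\emptyset$ and let $k=|S|$. For $t\in\mathcal D_S$, define the set of *fine directions*, a normalization and a hat function:
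$$F(t)=\Big\{i\in S:\nu(t_i)<\frac{\rho_i(t)}{24\kappa^2}\Big\},\qquad\gamma_t=2^{-k}\sqrt{p_S(t)|B_t|},\qquad\Lambda_t(x)=\prod_{i\in S}\Big(1-\frac{|x_i-t_i|}{h_i(t)}\Big)_+ .$$
For $g\in\mathcal H_S$, put
$$(\mathcal Ag)_t=\frac1{\gamma_t}\,\mathbb E\Big[g(\mathbf X_S)\prod_{i\in F(t)}\tfrac12\chi_{t,i}(X_i)\prod_{i\in S\setminus F(t)}\mathbf 1\{X_i\le t_i\}\Big].\tag{5}$$
Let $N$ be the matrix with zero diagonal and off-diagonal entries
$$N_{ts}=\frac{\gamma_s}{\gamma_t}\,\Lambda_s(t)\,\mathbf 1\{s_i=t_i\text{ for all }i\in F(t)\}.\tag{6}$$

**Proposition 4.1.** *Under Assumption 2.2, the coefficients of $g\in\mathcal H_S$ in the basis of Theorem 3.2 are*
$$\theta=\sum_{0\le j<k(12+4\log_2\kappa)}(-N)^j\,\mathcal Ag .$$
*The number of nonzero entries in each row of $N$ is bounded in terms of $k$ and $\kappa$. Each coefficient is thus an explicit combination of boundedly many moments (5).*

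This formula takes the component $g=f_S$ as input. When only $f$ is known and $\Xi$ is a Riesz basis of $L^2(P_{\mathbf X})$, with bounds $C_{\min}$ and $C_{\max}$ for the squared norm, one can use least squares. Let $\theta^I$ be the population least-squares solution on a finite index set $I$. Comparing its residual with that of the truncated expansion gives
$$\|\theta^I-\theta\|_{\ell^2}^2\le\frac{C_{\max}}{C_{\min}}\sum_{(S,t)\notin I}\big(\theta_S^{(t)}\big)^2 .$$

## 5 Discussion

**Conclusion.** The ANOVA spaces of every log-concave law, and of its bounded reweightings, have a closed-form Riesz basis whose constants depend only on the interaction order and on $\kappa$. Stable series representations are therefore available for unbounded inputs, for convex constraints, and for standard copulas with or without tail dependence.

**Limitations & Future Work.** The uniform constants concern one block at a time. The constants of the whole family also reflect the angles between blocks, so they depend on $d$ and on the law. We have not optimized any constant, and we do not study estimation from data. The numerators are piecewise constant, and smoother splines would be needed to exploit higher regularity of the components.

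## Appendix A. Classical Results

**(A1)** An integrable log-concave function that is positive on a nonempty open set is continuous on that set, and is everywhere at most $Ce^{-c|x|}$ for some $c,C>0$. Integrating some variables out of a log-concave function gives a log-concave function (Prékopa, 1973).

**(A2)** Hardy's inequality (Hardy et al., 1952, Theorem 327):
$$\int_0^\infty\Big(\frac1s\int_0^s|G|\Big)^2ds\le4\int_0^\infty G^2 .$$

**(A3)** If $Z$ has density $e^{-W}$ with $\nabla^2W\succeq\alpha I$, and $G$ is $C^1$ and Lipschitz, then $\operatorname{Var}G(Z)\le\alpha^{-1}\mathbb E|\nabla G(Z)|^2$ (Brascamp and Lieb, 1976).

**(A4)** The normalized Legendre polynomials satisfy $|\phi_m(x)|\le C(1-x^2)^{-1/4}$ on $(-1,1)$, uniformly in $m$ (Szegő, 1975, Theorem 7.3.3).

## Appendix B. Proofs

### B.1 Proof of Theorem 3.2 and Proposition 4.1

The case $S=\emptyset$ is trivial. We identify $S$ with $[k]$ and, in this subsection, drop the subscript $S$ from $p_S,q_S,\Omega_S,\mathcal D_S$ and $\delta_{S,i}$. For later use, we allow any $0<\varepsilon\le1/(50\kappa k)$ in Definition 3.1. Constants $C$ depend only on $k$, $\kappa$ and $\varepsilon$.

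Let $V=-\log q$, which is convex and equals $+\infty$ outside $\Omega$. For $x\in\Omega$, set
$$\ell_i^\pm(x)=\sup\{r\ge0:V(x\pm re_i)\le V(x)+1\},\qquad\ell_i=\min(\ell_i^+,\ell_i^-),\qquad|v|_x=\sum_i\frac{|v_i|}{\ell_i(x)} .$$
By (A1), $0<\ell_i<\infty$.

**Lemma B.1 (Local geometry).** *Let $x\in\Omega$.*

*(a) If $|v|_x<1$, then $x+v\in\Omega$ and $|V(x+v)-V(x)|\le|v|_x$.*

*(b) For every $y\in\Omega$, $\ \ell_j(y)\le\big(1+|y-x|_x+(V(y)-V(x))_+\big)\,\ell_j(x)$.*

*(c) If $|y-x|_x<1/3$, then $q(y)/q(x)$ and all the ratios $\ell_j(y)/\ell_j(x)$ lie in $[1/2,2]$.*

*(d) If the sign $\sigma$ satisfies $\ell_i^\sigma(x)=\ell_i(x)$, then $V(x+\sigma re_i)-V(x)\ge r/\ell_i(x)$ for $r>\ell_i(x)$. Moreover, $\ell_i/(2\kappa)\le\delta_i\le3\kappa\ell_i$.*

*Proof.* (a) Let $|v|_x<r<1$. The point $x+v/r$ is a convex combination of points $x\pm se_i$ with $0\le s<\ell_i(x)$. Hence $V(x+v/r)\le V(x)+1$, and so $V(x+v)\le V(x)+r$. Letting $r\downarrow|v|_x$ gives the upper bound. The lower bound follows from the upper bound for $-v$, because $V(x+v)+V(x-v)\ge2V(x)$.

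(b) Take $r>|y-x|_x$ and $0\le s<\ell_j(y)$, and let $D=(V(y)-V(x))_+$. At the three points
$$y\pm se_j,\qquad x-(y-x)/r,\qquad x,$$
the function $V-V(x)$ is at most $D+1$, $1$ and $0$ respectively. Their average with weights proportional to $1,r,D$ is $x\pm se_j/(1+r+D)$, and by convexity $V\le V(x)+1$ there. Thus $s\le(1+r+D)\ell_j(x)$.

(c) By (a) and (b), only the lower bound on $\ell_j(y)$ remains. Take $0\le s<\ell_j(x)$. The average of $x\pm se_j$, $x+3(y-x)$ and $y$ with weights $\frac12,\frac14,\frac14$ is $y\pm\frac s2e_j$. At this point,
$$V\le\tfrac34(V(x)+1)+\tfrac14V(y)\le V(y)+1,$$
since $V(x)\le V(y)+\frac13$. So $\ell_j(y)\ge s/2$.

(d) For $\ell_i(x)<r'<r$, we have $V(x+\sigma r'e_i)>V(x)+1$. Convexity gives $V(x+\sigma re_i)-V(x)\ge r/r'$, and we let $r'\downarrow\ell_i(x)$.

By (a), the integral $\int_0^\infty q(x\pm re_i)\,dr$ is at least $(1-e^{-1})\ell_i(x)q(x)$ for both signs. By (a) and the bound just proved, it is at most $(e-1+e^{-1})\ell_i(x)q(x)$ for the sign $\sigma$. Replacing $q$ by $p$ changes the Mills ratio by a factor of at most $\kappa$. ∎

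By (a) and (b), each $\ell_j$ is upper semicontinuous, hence measurable. Put
$$Q_x^b=\{y:|y_i-x_i|\le b\,\ell_i(x)\text{ for all }i\},\qquad a=3\kappa\varepsilon,\qquad a'=\frac a{288\kappa^4}.$$
Since $5a<1/(3k)$, Lemma B.1(c) applies to every $y\in Q_x^{5a}$. We use this fact repeatedly.

Suppose that $Q_x^a$ and $Q_y^a$ meet. Comparing both centres with a common point gives $\ell_i(y)\le4\ell_i(x)$, so $y\in Q_x^{5a}$. Consequently,
$$Q_x^a\cap Q_y^a\neq\emptyset\quad\Longrightarrow\quad\tfrac12\le\frac{\ell_i(y)}{\ell_i(x)}\le2\ \text{ for all }i,\quad\text{and}\quad Q_x^a\subseteq Q_y^{5a}.\tag{7}$$

Lemma B.1(d) and the definition of $F(t)$ give
$$\frac a{12\kappa^2}\,\ell_i(t)\le\rho_i(t)\le a\,\ell_i(t)\ \text{ for all }i,\qquad h_i(t)\ge a'\ell_i(t)\ \text{ for }i\notin F(t).\tag{8}$$
In particular, $\overline{B_t}\subseteq Q_t^a\subseteq\Omega$, and $\xi^{(t)}_S\in\mathcal H_S$ by (2).

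We always have $t_i\in h_i(t)\mathbb Z$. When $h_i(t)=\nu(t_i)$, which is the case for $i\in F(t)$, the function $\chi_{t,i}$ is the Haar function of the dyadic interval with midpoint $t_i$. Distinct Haar functions are orthogonal in $L^2(\mathbb R)$.

**Lemma B.2 (Mixed Hardy inequality).** *Let $g\in\mathcal H_S$ and $u=gp\in L^1(\mathbb R^k)$. For $A\subseteq[k]$, define*
$$U_A(x)=\int_{\{y_i\le x_i\ \forall i\in A\}}u(y_A,x_{[k]\setminus A})\,dy_A,\qquad w_A=q\prod_{j\in A}\ell_j^2 .$$
*Then $U_A=0$ a.e. outside $\Omega$, and $\int_\Omega U_A^2/w_A\le C\|g\|^2$.*

*Proof.* For $A=\emptyset$, we have $U_A=u$ and $\int_\Omega u^2/q\le\kappa\|g\|^2$. Assume the result for $A$, and let $i\notin A$. Write $w=w_A$, extended by zero outside $\Omega$.

We first bound the Mills ratio of $w$. Fix $x\in\Omega$ and take $\sigma$ as in Lemma B.1(d). For $y=x+\sigma r\ell_i(x)e_i\in\Omega$ with $r>0$, let $D=V(y)-V(x)$. Lemma B.1(b) gives
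$$w(y)\le e^{-D}(1+r+D_+)^{2k}\,w(x).$$
Here $|D|\le1$ if $r<1$, and $D\ge r$ if $r>1$. In both cases $w(y)\le Ce^{-r/2}w(x)$. With $W_\pm(x)=\int_0^\infty w(x\pm re_i)\,dr$, we obtain
$$\min(W_-,W_+)\le C\,\ell_i\,w\quad\text{on }\Omega.\tag{9}$$

Now restrict all functions to a line parallel to $e_i$. The line meets $\Omega$ in an open interval $J$, possibly empty. By Fubini's theorem and (2), on almost every such line $U_A$ is integrable with integral zero. By the induction hypothesis, it vanishes a.e. outside $J$. Therefore
$$U_{A\cup\{i\}}(\tau)=\int_{-\infty}^\tau U_A=-\int_\tau^\infty U_A$$
vanishes outside $J$.

On $J$, the weight $w$ is locally bounded above and away from zero. So $W_-$ is either finite throughout $J$ or infinite throughout $J$. In the first case, use the variable $s=W_-(\tau)$ and apply (A2) to $G=U_A/w$. This gives
$$\int_J U_{A\cup\{i\}}^2\,\frac w{W_-^2}\le4\int_J\frac{U_A^2}w .$$
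In the second case, the left side is zero. By symmetry, the same inequality holds with $W_+$.

By (9), $1/(w\ell_i^2)\le Cw\,(W_-^{-2}+W_+^{-2})$. Adding the two inequalities and integrating over the lines completes the induction. ∎

**Lemma B.3 (Weighted Bessel inequality).** *For $t$ in a subset of $\mathcal D$, let $\psi_t=\prod_i\psi_{t,i}(x_i)$, where $\psi_{t,i}=\chi_{t,i}$ for $i\in F(t)$ and $|\psi_{t,i}|\le|\chi_{t,i}|$ a.e. for $i\notin F(t)$. Let $\omega:\Omega\to(0,\infty]$ be measurable, and let $\omega_t=\sup_{Q_t^{5a}}\omega$. For finitely supported $(c_t)$, with the convention $0\cdot\infty=0$,*
$$\int_\Omega\Big(\sum_tc_t\psi_t\Big)^2\omega\le C\sum_tc_t^2\,|B_t|\,\omega_t.\tag{10}$$
*If $\omega$ and all the $\omega_t$ are finite, then for locally integrable $U$,*
$$\sum_t\frac{(\int U\psi_t)^2}{|B_t|\,\omega_t}\le C\int_\Omega\frac{U^2}\omega.\tag{11}$$

*Proof.* For $x\in\Omega$, let $\mathcal D_x=\{t:Q_t^a\cap Q_x^a\ne\emptyset\}$. Define the *type* of $t$ to be the set $F(t)$ together with, for each $i\notin F(t)$, the value of $h_i(t)$ and the parity of the integer $t_i/h_i(t)$. For $t\in\mathcal D_x$, (7) and (8) show that these values $h_i(t)$ are powers of two in $[a'\ell_i(x)/2,\,2a\ell_i(x)]$. So at most $C$ types occur in $\mathcal D_x$.

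Let $s\ne t$ have the same type, and choose $i$ with $s_i\ne t_i$. If $i\in F(t)$, then $\psi_{s,i}$ and $\psi_{t,i}$ are distinct Haar functions. Otherwise $|s_i-t_i|\ge2h_i(t)$, so their product vanishes a.e. In both cases, $\psi_s$ and $\psi_t$ are orthogonal in $L^2(\mathbb R^k)$.

By (7), $\omega\le\omega_t$ on $Q_x^a$ for every $t\in\mathcal D_x$. Splitting the sum by type therefore gives
$$\int_{Q_x^a}\Big(\sum_tc_t\psi_t\Big)^2\omega\le C\sum_{t\in\mathcal D_x}c_t^2\,|B_t|\,\omega_t .$$

Integrate this inequality over $x\in\Omega$ against $dx/|Q_x^a|$. A point $y$ belongs to $Q_x^a$ whenever $x\in Q_y^{a/2}$, so it receives weight at least $4^{-k}$ on the left. An index $t$ belongs to $\mathcal D_x$ only if $x\in Q_t^{5a}$, so it receives weight at most $10^k$ on the right. This proves (10).

For (11), take $c_t=(\int U\psi_t)/(|B_t|\omega_t)$ on a finite set of indices. Bound $\int U\sum_tc_t\psi_t$ by the Cauchy–Schwarz inequality and (10). ∎

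**Lemma B.4.** *The operator $\mathcal A:\mathcal H_S\to\ell^2(\mathcal D)$ has norm at most $C$ and is injective.*

*Proof. Boundedness.* For $i\notin F(t)$ and $h=h_i(t)$,
$$\mathbf 1\{y\le t_i\}=\frac1h\int_{t_i-h}^{t_i}\mathbf 1\{y\le x\}\,dx+\frac{y-t_i+h}h\,\mathbf 1\{t_i-h<y\le t_i\}.$$
Insert this in (5) and expand the product. Let $A$ be the set of coordinates in which the first term is chosen. By Fubini's theorem,
$$(\mathcal Ag)_t=\frac{2^{-|F(t)|}}{\gamma_t}\sum_{A\subseteq[k]\setminus F(t)}\ \frac{\int U_A\,\psi_t^A}{\prod_{i\in A}h_i(t)},$$
where each $\psi_t^A$ is as in Lemma B.3.

For $A$ disjoint from $F(t)$, (8) gives
$$|B_t|\sup_{Q_t^{5a}}w_A\le C\,\gamma_t^2\prod_{i\in A}h_i(t)^2 .$$
For each $A$, apply (11) with $\omega=w_A$ to the points $t$ with $F(t)\cap A=\emptyset$. Lemma B.2 then yields
$$\|\mathcal Ag\|_{\ell^2}^2\le C\sum_A\int_\Omega\frac{U_A^2}{w_A}\le C\|g\|^2 .$$

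*Injectivity.* Suppose that $\mathcal Ag=0$, and let $\Phi=U_{[k]}$, a continuous function. For $i\in F(t)$, almost everywhere,
$$\tfrac12\chi_{t,i}(y)=\mathbf 1\{y\le t_i\}-\tfrac12\mathbf 1\{y\le t_i-\nu(t_i)\}-\tfrac12\mathbf 1\{y\le t_i+\nu(t_i)\}.$$
So $(\mathcal Ag)_t=0$ expresses $\Phi(t)$ as a linear combination, possibly empty, of values $\Phi(t')$. Each $t'\in\mathcal D\cap\overline{B_t}$ is obtained from $t$ by moving one or more coordinates $i\in F(t)$ by $\pm\nu(t_i)$. Such a move has length at most $a\ell_i(t)$, and it at least doubles $\nu(t_i)$.

If $\Phi(t^0)\ne0$ for some $t^0\in\mathcal D$, we obtain an infinite sequence $t^0,t^1,\dots$ of such steps with $\Phi(t^j)\ne0$. In a given coordinate, the successive moves at least double in length. Their total is thus less than twice the last one.

If $t^0,\dots,t^{n-1}\in Q_{t^0}^{4a}$, every move in coordinate $i$ during the first $n$ steps has length at most $2a\ell_i(t^0)$. Hence $t^n\in Q_{t^0}^{4a}$ too. By induction, the moves have bounded length. Each coordinate then moves only finitely often, which is a contradiction.

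So $\Phi$ vanishes on $\mathcal D$, and by continuity on $\Omega$. The integral of $u$ over every closed box in $\Omega$ is therefore zero, and $g=0$. ∎

**Lemma B.5.** *For $s,t\in\mathcal D$, $(\mathcal A\xi_S^{(s)})_t=(I+N)_{ts}$. The matrix $N$ has norm at most $C$ on $\ell^2$, and at most $C$ nonzero entries in each row and column. Moreover, $N^n=0$ for $n\ge k(12+4\log_2\kappa)$.*

*Proof. The entries.* Since $p\,\xi_S^{(s)}=\gamma_s\prod_i\big(\chi_{s,i}/h_i(s)\big)$, we have $(\mathcal A\xi_S^{(s)})_t=(\gamma_s/\gamma_t)\prod_im_i$, where
$$m_i=\Big(1-\frac{|t_i-s_i|}{h_i(s)}\Big)_+\ \text{ for }i\notin F(t),\qquad m_i=\frac1{2h_i(s)}\int\chi_{s,i}\,\chi_{t,i}\ \text{ for }i\in F(t).$$
If $B_s\cap B_t=\emptyset$, both this product and $(I+N)_{ts}$ vanish.

Otherwise, let $i\in F(t)$. By (7) and (8), $\rho_i(s)\ge\rho_i(t)/(24\kappa^2)>\nu(t_i)$. There are two cases.

- If $h_i(s)=\nu(s_i)$, both factors are Haar functions, and $m_i=\mathbf 1\{s_i=t_i\}$.
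- If $h_i(s)=\rho_i(s)<\nu(s_i)$, then $s_i\ne t_i$, and the jumps of $\chi_{s,i}$ lie in $2\nu(t_i)\mathbb Z$. So $\chi_{s,i}$ is constant on $(t_i-\nu(t_i),t_i+\nu(t_i))$, and $m_i=0$.

In both cases $m_i=\mathbf 1\{s_i=t_i\}$, which proves the first claim.

*Boundedness.* Suppose that $N_{ts}\ne0$, so that $t\in B_s$. If $s_i\ne t_i$, then $i\notin F(t)$. Also $t_i\notin h_i(s)\mathbb Z$, because $0<|t_i-s_i|<h_i(s)$. Hence
$$a'\ell_i(t)\le\nu(t_i)<h_i(s)\le\min\{\nu(s_i),\,a\ell_i(s)\}\qquad\text{whenever }s_i\ne t_i.\tag{12}$$
The numbers $\ell_i(s)$ and $\ell_i(t)$ agree within a factor $2$, and distinct points of $\{\tau:\nu(\tau)\ge r\}$ are at least $r$ apart. So (12) leaves at most $C$ choices of $s$ given $t$, and at most $C$ choices of $t$ given $s$.

For $i\in F(t)$, we have $h_i(s)\le\nu(s_i)=\nu(t_i)=h_i(t)$. For $i\notin F(t)$, (8) gives $h_i(s)\le Ch_i(t)$. Since also $p(s)\le2\kappa p(t)$, we get $|N_{ts}|\le\gamma_s/\gamma_t\le C$. Schur's test now bounds the norm of $N$.

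*Nilpotency.* Consider a chain $t^0,\dots,t^n$ with $N_{t^{j+1}t^j}\neq0$ for all $j<n$. We show by induction on $m$ that $t^m\in Q_{t^0}^{2a}$.

Suppose that coordinate $i$ first changes between $t^j$ and $t^{j+1}$, with $j<m$. Then $t_i^{j+1}$ lies in the open interval $J$ between $t_i^0$ and a neighbouring point of $h_i(t^j)\mathbb Z$. For a dyadic $\tau\in J$, both endpoints of $J$ are multiples of $\nu(\tau)$, so $(\tau-\nu(\tau),\tau+\nu(\tau))\subseteq J$. All later values of this coordinate therefore stay in $J$. This gives
$$|t_i^m-t_i^0|<h_i(t^j)\le a\ell_i(t^j)\le2a\ell_i(t^0),$$
which completes the induction.

By (12), each change of coordinate $i$ strictly decreases its value of $\nu$, and the new value is a power of two in $[a'\ell_i(t^0)/2,\,2a\ell_i(t^0)]$. So each coordinate changes at most $1+\log_2(1152\kappa^4)<12+4\log_2\kappa$ times. Some coordinate changes at every step, so $n<k(12+4\log_2\kappa)$. ∎

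*Proof of Theorem 3.2 and Proposition 4.1.* Apply (10) with $\psi_t=\chi_t$ and $\omega=1/q$. It shows that $\mathcal T\theta=\sum_t\theta_t\xi_S^{(t)}$ defines an operator $\ell^2\to\mathcal H_S$ of norm at most $C$.

By Lemma B.5, $\mathcal A\mathcal T=I+N$. Its inverse is the finite sum $\sum_j(-N)^j$, which has norm at most $C$. Hence $\mathcal R=(I+N)^{-1}\mathcal A$ has norm at most $C$ and satisfies $\mathcal R\mathcal T=I$.

For $g\in\mathcal H_S$, we have $\mathcal A(\mathcal T\mathcal Rg-g)=0$, so $\mathcal T\mathcal Rg=g$ by Lemma B.4. Thus $\mathcal T$ is an isomorphism with inverse $\mathcal R$. This gives (4) and the formula for the coefficients. ∎

### B.2 Proof of Lemma 3.3

By definition, $L_S^2=\mathcal H_S\oplus\overline{\sum_{T\subsetneq S}L^2_T}$. Induction on $|S|$ gives
$$L^2_S=\overline{\textstyle\sum_{T\subseteq S}\mathcal H_T},\tag{13}$$
and the case $S=[d]$ is the density statement.

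Suppose that $\sum_Tf_T=0$ with $f_T\in\mathcal H_T$ not all zero. The components $f_\emptyset$ and $f_{[d]}$ are orthogonal to all the others, so they vanish. Choose $S$ maximal for inclusion with $f_S\ne0$. Write $x=(y,z)$ with $y=x_S$, and fix $t\in\mathcal D_S$.

The set $\overline{B_t}$ is compact in the projection of the open set $\Omega$. So for every sufficiently small closed box $R\subseteq\overline{B_t}$, there is a closed cube $R'$ of positive volume with $R\times R'\subseteq\Omega$. On $R\times R'$, the density $p$ is bounded away from zero, so each $f_T$ is Lebesgue integrable there.

Integrate $\sum_Tf_T=0$ against $\chi_R(y)\mathbf 1_{R'}(z)$, where $\chi_R$ is the checkerboard of $R$. The terms with $T\not\supseteq S$ vanish by Fubini's theorem. By maximality of $S$, we are left with $\int f_S\chi_R\,dy=0$.

For every $n$, the hat $\Lambda_t$ is a finite combination of hats with half-widths $2^{-n}h_i(t)$ supported in $\overline{B_t}$. Taking mixed derivatives, $\chi_t$ is a finite combination of checkerboards $\chi_R$ of arbitrarily small boxes. Hence $\int f_S\chi_t\,dy=0$, that is, $f_S\perp\xi_S^{(t)}$. This holds for all $t$, so $f_S=0$ by Theorem 3.2, a contradiction. ∎

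### B.3 Proof of Theorem 3.4

By Theorem 3.2, the map $\theta\mapsto\sum_S\sum_t\theta_S^{(t)}\xi_S^{(t)}$ is bounded on $\ell^2$, and its range is $\sum_S\mathcal H_S$. By Lemma 3.3 and (4), it is injective. This proves (i), and (ii) follows from the open mapping theorem.

For (iii), we use a sufficient condition. Its proof ends by removing components from the top down, as in Stone (1994). We again write $x=(y,z)$ with $y=x_S$. The scales $\ell_i(y)$ and the boxes $Q_y^b$ are those of $q_S$.

**Lemma B.6.** *Let Assumption 2.2 hold. Suppose that there are $b\in(0,1/(3d))$ and $c>0$ such that, for all $\emptyset\ne S\subsetneq[d]$ and $y\in\Omega_S$,*
$$\int m_y(z)\,dz\ge c\,q_S(y),\qquad\text{where }m_y(z)=\min_{y'\in Q_y^b}q(y',z).\tag{14}$$
*Then every $f\in L^2(P_{\mathbf X})$ has a decomposition.*

*Proof.* By log-concavity, the minimum is attained at a vertex, so $m_y$ is measurable. From here on, constants may depend on the law.

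Let $f=\sum_Tf_T$ with $f_T\in\mathcal H_T$, and fix $\emptyset\ne S\subsetneq[d]$. Use the basis of Appendix B.1 with $\varepsilon$ so small that $5a\le b$. For a finite sum $g=\sum_t\theta_t\xi_S^{(t)}$, define
$$\tilde u(y,z)=\sum_t\theta_t\sqrt{\frac{p_S(t)}{|B_t|}}\;\chi_t(y)\,\frac{m_t(z)}{\int m_t}.$$
This function vanishes outside $\Omega$.

For each $z$, apply (10) with $\omega=1/q(\cdot,z)$, for which $\omega_t\le1/m_t(z)$. Integrating in $z$, and then using (14) and (4), we find
$$\int_\Omega\frac{\tilde u^2}q\le C\sum_t\theta_t^2\,\frac{p_S(t)}{\int m_t}\le C\|g\|^2 .$$
Hence $\int|\varphi\,\tilde u|\le C\|\varphi\|\,\|g\|$ for every $\varphi\in L^2(P_{\mathbf X})$.

By Fubini's theorem, $\int f_T\tilde u=0$ for $T\not\supseteq S$, and $\int f_S\tilde u=\langle f_S,g\rangle$. Finite sums $g$ are dense in $\mathcal H_S$, so
$$\|f_S\|\le C\Big(\|f\|+\sum_{T\supsetneq S}\|f_T\|\Big).$$
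For $S=\emptyset$ and $S=[d]$, orthogonality gives $\|f_S\|\le\|f\|$. Downward induction on $|S|$ yields $\sum_S\|f_S\|\le C\|f\|$. Thus $\sum_S\mathcal H_S$ is closed, and it is dense by Lemma 3.3. ∎

Condition (14) involves only $q$, up to a constant factor, so it is unaffected by bounded reweightings of $p$. It remains to verify Assumption 2.2 and (14) for each law in (iii).

**Case (a).** Take $q=p$. For the cube, (14) holds with $c=1$.

For the simplex and for a centred ellipsoid, the section of $\Omega$ above $y$ has the form $Ly+r(y)K$, with $L$ linear and $K$ a fixed convex set.

- For the simplex, $L=0$, $r(y)=1-\sum_iy_i$, and $K$ is the standard simplex.
- For the ellipsoid, $r(y)=(1-|y|_*^2)^{1/2}$ for some Euclidean norm $|\cdot|_*$, and $K$ is a centred ellipsoid.

Since $q_S\propto r^{d-|S|}$, Lemma B.1(c) gives $r(y')\ge r(y)/2$ on $Q_y^b$. For the ellipsoid, the parallelogram law shows that $y\pm se_i\in\Omega_S$ forces $s|e_i|_*<r(y)$. So $\ell_i(y)\le Cr(y)$, and for small $b$ we have $L(y-y')\in\frac14r(y)K$ on $Q_y^b$.

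In both cases, every section above $Q_y^b$ contains $Ly+\frac14r(y)K$. So (14) holds with $c=4^{-d}$. Translating the ellipsoid does not affect (14).

**Case (b).** Take $q=e^{-V}$, and let $V_S=-\log q_S$. By (A1) applied to $q(y,z)e^{\alpha|y|^2/2}$, the function $V_S$ is $\alpha$-strongly convex. Hence $\ell_i\le\sqrt{2/\alpha}$. Lemma B.1(a) gives $\ell_i|\partial_iV_S|\le1$.

Let $Z$ have density $q(y,\cdot)/q_S(y)$. For $i\in S$, the variable $\partial_iV(y,Z)$ has mean $\partial_iV_S(y)$. By (A3), its variance is at most $\beta^2/\alpha$. Therefore
$$\ell_i(y)\,\mathbb E|\partial_iV(y,Z)|\le1+\sqrt2\,\beta/\alpha .$$
Taylor's formula gives
$$m_y(z)\ge q(y,z)\exp\Big(-b\sum_{i\in S}\ell_i(y)\,|\partial_iV(y,z)|-b^2d\,\beta/\alpha\Big).$$
Integrating in $z$ and applying Jensen's inequality proves (14).

**Case (c).** The density is $\exp(-\frac12x^\top\Sigma^{-1}x+G(x))$, where $G$ is Lipschitz because $\mu$ has compact support. Let $G_R$ be the convolution of $G$ with $\mathcal N(0,R^2I)$. Then $G-G_R$ is bounded, and $\nabla^2G_R$ has operator norm at most $\operatorname{Lip}(G)/R$. Taking $R$ large shows that the law is a bounded reweighting of a law in case (b).

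**Case (d).** We use the following observation. Suppose that $\Omega$ is a product of intervals, that $\log q$ is Lipschitz on $\Omega$, and that all the Mills ratios $\delta_{S,i}$ are bounded. By Lemma B.1(d), the boxes $Q_y^b$ then have bounded diameter. Hence $m_y(z)\ge c\,q(y,z)$, and (14) holds.

For the Clayton copula $(\sum_iv_i^{-\vartheta}-d+1)^{-1/\vartheta}$ with $\vartheta>0$, use the coordinates $x_i=\log(v_i^{-\vartheta}-1)$. The joint survival function becomes $(1+\sum_ie^{x_i})^{-1/\vartheta}$, so
$$p_S(x)\propto e^{\sum_{i\in S}x_i}\Big(1+\sum_{i\in S}e^{x_i}\Big)^{-|S|-1/\vartheta}.$$

For a Student law with $n>0$ degrees of freedom, each marginal density is within bounded factors of $(1+\max_{i\in S}|v_i|)^{-n-|S|}$. For every integer $j\ge0$, map the two intervals forming $\{2^j<1+|v_i|<2^{j+1}\}$ affinely onto the two halves of $(j,j+1)$. In the new coordinate $x_i$, both $1+|v_i|$ and $|dv_i/dx_i|$ are comparable to $2^{x_i}$. So $p_S$ is within bounded factors of
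$$2^{\sum_{i\in S}x_i-(n+|S|)\max_{i\in S}x_i}\qquad\text{on }(0,\infty)^S .$$

In both models, the displayed function for $S=[d]$ has a concave and Lipschitz logarithm. We take a multiple of it as $q$. Along a line parallel to an axis, $p_S$ is uniformly comparable to a multiple of a translate of $\min(e^{\lambda\tau},e^{-\lambda'\tau})$, possibly restricted to a half-line. The rates $(\lambda,\lambda')$ are $(1,\,|S|-1+1/\vartheta)$ for the Clayton copula and $(\log2,\,(n+|S|-1)\log2)$ for the Student law. They are positive, so the Mills ratios are bounded and the observation applies. ∎

### B.4 Proof of Remark 3.5

Suppose that every function has a decomposition. By Theorem 3.4(ii), the map $f\mapsto f_{\{1,3\}}$ is then bounded. By (13), it vanishes on $L^2_{\{2,3\}}$.

For $0<\eta<1$, take $f=(x_1-x_2)\mathbf 1\{x_3<\eta\}$. Under the given law, $X_1$ is uniform on $(0,1)$ and independent of $X_3$, and $\mathbb P(X_3<\eta)=\eta^2$. Hence
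$$f_{\{1,3\}}=(x_1-\tfrac12)\big(\mathbf 1\{x_3<\eta\}-\eta^2\big),\qquad\|f_{\{1,3\}}\|^2=\frac{\eta^2(1-\eta^2)}{12}.$$
On the other hand, $|x_1-x_2|<x_3$ gives $\|f\|^2\le\eta^4$. Letting $\eta\to0$ contradicts boundedness. ∎

### B.5 Proof of Proposition 3.6

Write $\Psi_{\boldsymbol m}=\prod_i\phi_{m_i}$ and $\|u\|_*^2=\int u^2/p$, so that $\int|u|\le\|u\|_*$. By (2), $\mathcal Z=p\,\mathcal H_{[d]}$ consists of the functions with $\|u\|_*<\infty$ whose integral in each variable vanishes.

The expansion of $u\in\mathcal Z$ in the $\Psi_{\boldsymbol m}$ converges in $L^1$, so its coefficients are $\int u\Psi_{\boldsymbol m}$. The norms of the elements of a Riesz basis are bounded above and below. The hypothesis therefore gives, with constants independent of $u$,
$$\|u\|_*^2\asymp\sum_{\boldsymbol m}\Big(\int u\Psi_{\boldsymbol m}\Big)^2\|\Psi_{\boldsymbol m}\|_*^2\qquad\text{for }u\in\mathcal Z.\tag{15}$$

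We claim that $\|\Psi_{\boldsymbol m}\|_*\asymp1$. By (A4), $\int|\Psi_{\boldsymbol m}|^3\le C$. The Cauchy–Schwarz inequality gives $1\le\int|\Psi_{\boldsymbol m}|\int|\Psi_{\boldsymbol m}|^3$, so
$$\|\Psi_{\boldsymbol m}\|_*\ge\int|\Psi_{\boldsymbol m}|\ge c>0 .$$

For the upper bound, note that $\phi_1$ and $\phi_2$ have no common zero. So $\sum_{\boldsymbol m\in\{1,2\}^d}\Psi_{\boldsymbol m}^2$ is bounded away from zero, and $1/p$ is integrable. Let $E_i$ denote uniform averaging in $x_i$, and set $u=\prod_i(I-E_i)\operatorname{sign}\Psi_{\boldsymbol m}$. Then $|u|\le2^d$, so $u\in\mathcal Z$ and $\|u\|_*\le C$. Also $\int u\Psi_{\boldsymbol m}=\int|\Psi_{\boldsymbol m}|\ge c$. Now (15) gives $\|\Psi_{\boldsymbol m}\|_*\le C$, which proves the claim.

By Parseval's identity, (15) becomes $\int u^2/p\asymp\int u^2$ for bounded $u\in\mathcal Z$. Taking for $u$ the checkerboard of a cube shows that the averages of $1/p$ over all subcubes are bounded above and away from zero. Lebesgue's differentiation theorem gives the same bounds for $1/p$ almost everywhere. ∎
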